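# Reinforcement Learning with Unknown Reward Automata in Diffuse Environments: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-Markovian reward decision process (NMRDP), an agent may observe the environment state $s\in S$ and the state $q\in Q$ of a reward automaton while knowing the dynamics of neither. Existing sample bounds for this problem contain the size $|S||Q|$ of the automaton's transition table. We show that most of this table need never be seen when the environment is *$C$-diffuse*: every transition law is at most $C$ times a common unknown law, and a uniformly random action gives at least $1/C$ times that law.

For episodes of length $H$, with all rewards emitted by an arbitrary deterministic automaton, our polynomial-time algorithm QR-Test finds an $\varepsilon$-optimal policy from $\mathrm{poly}(|A|,C,H,1/\varepsilon)\cdot(|S|+|Q|\sqrt{|S|})$ episodes. For $|Q|\le|S|$, we prove a lower bound that matches up to logarithmic factors, on instances with two actions and polylogarithmic $C$, $H$ and $1/\varepsilon$. If automaton states have boundedly many successors, the optimal dependence drops to $|S|+|Q|$. For general diffuse state spaces divided into a set $B$ of accurate buckets, it is $|B|+|Q|\sqrt{|B|}$ under the same bound on successors.

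## 1 Introduction

Tasks made of temporally ordered goals are conveniently described by an automaton that reads the states of a Markovian environment and emits rewards [Bacchus et al., 1996; Toro Icarte et al., 2022]. The product of the two is an ordinary Markov decision process (MDP). A learner that ignores the product structure, however, pays for the environment again in every automaton state.

Trapasso et al. [2025] study how much of this cost can be avoided when the automaton is unknown but its state is observed. Their algorithm QR-Max estimates the two components separately, and its sample bound is proportional to $|S||A|m_E+|S||Q|m_Q$, where $m_E,m_Q$ are visit thresholds. The second term is still a product of the two sizes. It appears hard to avoid, because the automaton has $|S||Q|$ unrelated entries and the policy must act in $|S||Q|$ states. In deterministic environments it is necessary up to a logarithm (Proposition 8).

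We determine what happens in diffuse environments, where the agent cannot aim at an individual state. The table gives the optimal number of episodes, up to factors polynomial in $|A|$, $C$, $H$, $1/\varepsilon$ and the logarithms of the sizes.

| State space | Automaton | Episodes | Upper bound | Lower bound |
|---|---|---|---|---|
| finite | arbitrary, $\lvert Q\rvert\le\lvert S\rvert$ | $\lvert S\rvert+\lvert Q\rvert\sqrt{\lvert S\rvert}$ | Theorem 5 | Theorem 9 |
| finite | bounded out-degree | $\lvert S\rvert+\lvert Q\rvert$ | Theorem 6 | Proposition 8 |
| accurate buckets $B$ | bounded out-degree | $\lvert B\rvert+\lvert Q\rvert\sqrt{\lvert B\rvert}$ | Theorem 7 | Theorem 10 |

Thus an unknown automaton with up to $\sqrt{|S|}$ states does not change the dependence on $|S|$. For $|Q|=|S|$, the cost is $|S|^{3/2}$, although both unknown tables have order $|S|^2$ entries.

The upper bound separates fitting from checking. In a diffuse environment, a single regression with order $|S|+|Q|$ samples fits a Bellman backup on average. Exploration also requires knowing at which automaton states the fit is wrong. This is a testing problem, and order $\sqrt{|S|}$ samples per automaton state solve it. The lower bound shows that these tests essentially cannot be shared.

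Our guarantees concern the policy returned after episodic training, whereas Trapasso et al. count suboptimal steps. Diffuseness holds for noisy dynamics whose densities are bounded above and below. It fails for grid worlds with purely local moves.

## 2 Related Work

When the reward machine is known, regret bounds with little explicit dependence on $|Q|$ are available [Bourel et al., 2023; Lin and Zhang, 2025]. Many known Markovian rewards can likewise be learned at a logarithmic overhead [Chen and Zhang, 2026]. These methods evaluate one transition under every task, which requires the task description.

With an unknown automaton, product-space methods [Azar et al., 2017; Gaon and Brafman, 2020] and factored methods [Kearns and Koller, 1999; Trapasso et al., 2025] have bounds of order at least $|S||Q|$. To our knowledge, no earlier bound for this setting is sublinear in the size of the table.

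The upper half of our assumption is the transition condition of Xie and Jiang [2021], now called pushforward concentrability. Coverage-based bounds for online learning [Xie et al., 2023] multiply a coverage coefficient, here as large as $|Q|$, by the log-size of a value class, here at least of order $|S|$. Matrix estimation gives bounds additive in $|S|$ and $|A|$ under low-rank assumptions with a generative model [Shah et al., 2020]. We use neither a generative model nor a rank assumption.

Several ingredients are borrowed. The outer loop is optimistic policy optimization with exponential weights [Even-Dar et al., 2009; Cai et al., 2020; Liu et al., 2023], with uncertified states treated as in R-Max [Brafman and Tennenholtz, 2002]. We use max-norm regression [Srebro and Shraibman, 2005], the cut norm [Frieze and Kannan, 1999], and collision tests with flattening [Goldreich and Ron, 2000; Paninski, 2008; Diakonikolas and Kane, 2016]. Learning once and testing on many distributions comes from collaborative learning [Blum et al., 2017]. Kong and Valiant [2018] showed that the quality of the best fit can be estimated from fewer samples than fitting requires.

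The lower bound uses Poisson moment matching [Wu and Yang, 2016], which Zeng et al. [2024] applied to unknown sampling propensities.

## 3 Background

An NMRDP consists of an environment and a reward automaton. The environment has states $S$, a finite action set $A$ with $|A|\ge2$, and a kernel $P(\cdot\mid s,a)$. The automaton has a finite state set $Q$, an initial state $q_{-1}$, a transition function $\eta:Q\times S\to Q$, and rewards $R:Q\times S\to[0,1]$. Markovian rewards for entering a state can be included in $R$, and there is no other reward. Until Section 5, $S$ is finite.

An episode draws $s_0$ from a fixed law and sets $q_0=\eta(q_{-1},s_0)$. At step $h=0,\dots,H-1$, the agent chooses $a_h$ and observes
$$s_{h+1}\sim P(\cdot\mid s_h,a_h),\qquad q_{h+1}=\eta(q_h,s_{h+1}),\qquad r_h=R(q_h,s_{h+1}).$$
We write $x_h=(q_{h-1},s_h,q_h)$. Policies may depend on the history. Let $v(\pi)$ be the expected total reward of $\pi$, and let $v^*$ be its maximum. The *out-degree* of the automaton is $\Delta=\max_q|\eta(q,S)|$.

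**Assumption 1 ($C$-Diffuse Environment).** There is a probability measure $\mu$ on $S$ such that, for all $s$ and $a$,
$$P(\cdot\mid s,a)\le C\mu,\qquad \frac1{|A|}\sum_{a'}P(\cdot\mid s,a')\ge\frac{\mu}{C}.$$

The assumption does not restrict the automaton. Some automaton states may still have exponentially small probability under random play.

The learner knows $S,A,Q,H$ and the numerical parameters in each theorem. It does not know $P,\mu,\eta,R$ or the initial law. It plays a fixed number of episodes and returns a policy $\hat\pi$. For $\varepsilon\in(0,1]$, it is *$\varepsilon$-correct* on a family of NMRDPs if $\mathbb E[v^*-v(\hat\pi)]\le\varepsilon$ on each member. Repeating it $O(\log(1/\delta))$ times and comparing the outputs by rollouts gives a $3\varepsilon$-optimal policy with probability $1-\delta$.

## 4 Decoupling Estimation and Certification

Fix a policy $\pi$, a step $h$, and an unknown function $u:Q\times S\to[0,1]$. A *probe* is an episode that follows $\pi$ before step $h-1$ and acts uniformly at steps $h-1$ and $h$. It records
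$$j=q_{h-1},\qquad (s,q,a)=(s_h,q_h,a_h),\qquad s'=s_{h+1},\qquad y=u(q,s').$$
Let $\nu$ be the law of a probe. The regression function of $y$ is
$$g(s,q,a)=\int u(q,s')\,P(ds'\mid s,a).\tag{1}$$

Three facts will be used throughout.

- **(F1)** The law of $j$ is the same under $\nu$ and under $\pi$.
- **(F2)** If $\nu(j)>0$, then under any policy the law of $(s_h,a_h)$ given $q_{h-1}=j$ is at most $C^2|A|\,\nu(\cdot\mid j)$.
- **(F3)** $\nu(ds\mid j)\le C^2\nu(ds)$.

For $h=0$ these are immediate. For $h\ge1$, the state $j$ is determined before $a_{h-1}$ is chosen, which gives (F1). Given $j$, the law of $s_h$ is at most $C\mu$ under every policy and at least $\mu/C$ under $\nu$, which gives (F2) and (F3).

For an estimate $f(x,a)\in[0,1]$, define
$$\mathrm{err}(j)=\min\bigl\{1,\ C^2|A|\;\mathbb E_\nu[\,|f-g|\mid j\,]\bigr\},$$
with $\mathrm{err}(j)=1$ if $\nu(j)=0$. By (F2), this bounds the conditional mean error after $j$ under every policy.

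An *$\alpha$-certifier* draws probes and returns $f$ together with widths $\beta:Q\to[0,1]$. For all $\pi,h,u$, it must satisfy
$$\max_j\ \mathbb E\,(\mathrm{err}(j)-\beta(j))^+\le\alpha,\qquad \mathbb E\sum_j\nu(j)\beta(j)\le\alpha.\tag{2}$$
The widths must be valid at every automaton state, but they need to be small only where the current policy goes.

### 4.1 QR-Test Algorithm

**Algorithm 1 (QR-Test).** The inputs are a certifier and a number of rounds $K$. Let $M_h=2(H-h)$ and let $\pi^1$ be uniform. For $t=1,\dots,K$:

1. Set $V_H=0$.
2. For $h=H-1,\dots,0$, run the certifier on fresh probes of $\pi^t$ at step $h$, with $y=(r_h+V_{h+1}(x_{h+1}))/(2H)$. For $x=(j,s,q)$, set
$$W_h(x,a)=\begin{cases}\min\{2Hf(x,a),\,M_h-1\}+2H\beta(j)&\text{if }2H\beta(j)\le1,\\ M_h&\text{otherwise,}\end{cases}$$
and $V_h(x)=\sum_a\pi^t_h(a\mid x)W_h(x,a)$.
3. Set $\pi^{t+1}_h(a\mid x)\propto\pi^t_h(a\mid x)\exp\bigl(\sqrt{8\ln|A|/K}\;W_h(x,a)/(2H)\bigr)$.

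Return $\pi^t$ for a uniformly random $t$.

Since $x_{h+1}$ is a function of $(q_h,s_{h+1})$, the target $y$ has the required form. It can be computed from the episode without knowing $\eta$.

**The Collision Certifier.** Let $\Gamma=C^2|A|\sqrt{2|A|}$. Draw three batches of $N\ge|S|$ probes.

1. *Fit.* On the first batch, compute the least-squares fit $f$ among $[0,1]$-valued functions of the form $\langle\mathbf u_{s,a},\mathbf v_q\rangle$. The Euclidean vectors may have any dimension, and satisfy $\|\mathbf u_{s,a}\|\le\sqrt C$ and $\|\mathbf v_q\|\le1$. This is a semidefinite program.
2. *Weigh.* Put $w(s)=(n_s+1)/N$, where $n_s$ counts $s$ in the second batch.
3. *Test.* If $j$ occurs fewer than $2m$ times in the third batch, put $\beta(j)=1$. Otherwise take its first $2m$ probes, with cells $z_i=(s_i,q_i,a_i)$ and residuals $d_i=y_i-f(z_i)$, and put
$$U_j=\frac1{m^2}\sum_{i\le m<l\le 2m}\frac{d_id_l\,\mathbf 1[z_i=z_l]}{w(s_i)},\qquad \beta(j)=\min\{1,\Gamma\sqrt{|U_j|}\}.$$

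### 4.2 Theoretical Guarantees of QR-Test

All results in this subsection are under Assumption 1.

**Lemma 2 (From Certificates to Policies).** With an $\alpha$-certifier, QR-Test satisfies
$$\mathbb E[v^*-v(\hat\pi)]\le H^2\sqrt{2\ln|A|/K}+8H^3\alpha.$$

**Lemma 3 (Collision Certifier).** For $\alpha\in(0,1]$ and suitable $m,N$, the procedure above is an $\alpha$-certifier that uses $\mathrm{poly}(|A|,C,1/\alpha)(|S|+|Q|\sqrt{|S|})$ probes.

**Lemma 4 (Certifier for Few Successors).** For $\alpha\in(0,1]$, there is an $\alpha$-certifier that uses $\mathrm{poly}(\Delta,|A|,C,1/\alpha)(|S|+|Q|)$ probes.

Algorithm 1 calls the certifier $KH$ times. Taking $K=\lceil 8H^4\ln|A|/\varepsilon^2\rceil$ and $\alpha=\varepsilon/(16H^3)$ gives the following two theorems.

**Theorem 5 (Square-Root Bound).** On finite $C$-diffuse NMRDPs, QR-Test is $\varepsilon$-correct, runs in polynomial time, and uses
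$$\mathrm{poly}(|A|,C,H,1/\varepsilon)\cdot\bigl(|S|+|Q|\sqrt{|S|}\bigr)$$
episodes.

**Theorem 6 (Additive Bound).** On finite $C$-diffuse NMRDPs of out-degree at most $\Delta$, there is an $\varepsilon$-correct learner that uses
$$\mathrm{poly}(\Delta,|A|,C,H,1/\varepsilon)\cdot(|S|+|Q|)$$
episodes.

The polynomials are not optimized, and we make no running-time claim for Theorem 6.

*Proof Sketch.* Equation (1) is an inner product in $L^2(\mu)$ between a vector indexed by $(s,a)$ and a vector indexed by $q$. Both have bounded norm, so the regression has complexity of order $|S||A|+|Q|$. Given $j$, the state $q$ is a function of $s$, so only $|S||A|$ cells are possible. Cells therefore repeat after about $\sqrt{|S||A|}$ probes, and the product of two residuals in a cell estimates the squared error there. The resulting widths make $W$ optimistic for the optimal policy and accurate for the current one. Exponential weights then needs a number of rounds independent of $|S|$ and $|Q|$. Appendix A gives the full proofs.

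## 5 Continuous State Spaces

Now let $S$ be a measurable space, with all maps measurable, and let $b:S\to B$ be a known map onto finitely many buckets. The buckets are *$\phi$-accurate* if $P(\cdot\mid s,a)$ and $P(\cdot\mid\tilde s,a)$ are within total variation $\phi$ whenever $b(s)=b(\tilde s)$.

The automaton reads the exact state and may behave irregularly inside a bucket. Let $D$ be the largest number of successors that one automaton state has within one bucket, so $D\le\Delta$. We run the collision certifier with $b(s)$ in place of $s$, with $N\ge|B|$, and with $\Gamma=C^2|A|\sqrt{2D|A|}$.

**Theorem 7 (Bucket Bound).** Under Assumption 1 and with $\phi$-accurate buckets, QR-Test uses $\mathrm{poly}(D,|A|,C,H,1/\varepsilon)(|B|+|Q|\sqrt{|B|})$ episodes and satisfies
$$\mathbb E[v^*-v(\hat\pi)]\le\varepsilon+12H^3C^3|A|^{3/2}\sqrt D\,\phi.$$

For example, suppose that $S=[0,1]^d$ and that the kernel is diffuse and Lipschitz in total variation. Use a grid of width proportional to $\varepsilon$. With $\Delta$ and the other parameters fixed, the bound is $\varepsilon^{-O(1)}(\varepsilon^{-d}+|Q|\varepsilon^{-d/2})$, where the $O(1)$ does not depend on $d$. No regularity of $\eta$ or $R$ is needed.

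## 6 Lower Bounds

In this section $c>0$ is a small absolute constant and $|A|=2$. Instances may use fewer states than the stated sizes.

**Proposition 8 (Elementary Bounds).** A $(1/200)$-correct learner needs:

- (a) $\Omega(|S|)$ episodes on 2-diffuse NMRDPs with $|Q|=H=1$;
- (b) $\Omega(|Q|)$ episodes on 2-diffuse NMRDPs with $|S|=\Delta=2$ and $H=O(\log|Q|)$;
- (c) $\Omega(|S||Q|/\log|S|)$ episodes on deterministic NMRDPs with $H=O(\log(|S||Q|))$.

**Theorem 9 (Finite State Spaces).** Let $|S|$ be sufficiently large and $|Q|\le|S|$. There is a family of $C$-diffuse NMRDPs, with $C=O(\ln^2|S|)$ and $H=O(\ln|S|)$, on which every $(c\ln^{-6}|S|)$-correct learner needs at least
$$c\left(|S|+\frac{|Q|\sqrt{|S|}}{\ln^{12}|S|}\right)$$
episodes.

**Theorem 10 (Buckets).** For sufficiently large $|B|$ and $|Q|$, there is a family of 2-diffuse NMRDPs, with $\phi=0$, $\Delta\le3$ and $H=O(\log|Q|)$, on which every $(1/200)$-correct learner needs at least $c(|B|+|Q|\sqrt{|B|})$ episodes.

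Hence Theorem 6 extends neither to arbitrary out-degree nor to buckets.

*Proof Sketch.* The agent selects one of $\Theta(|Q|)$ leaves of the automaton. After one hidden leaf, the choice of action matters, but the better action is a random function of the environment state. A direct check of a leaf must see some state twice, which takes order $\sqrt{|S|}$ visits.

In a finite environment, the learner could instead combine environment transitions and automaton transitions seen in different episodes. We block this with two moment-matching constructions. The first removes the bias from such indirect evidence. The second makes the hidden leaf's successors look ordinary, although some of the product states it leads to are reachable from no other leaf. Appendix B gives the full proofs.

## 7 Conclusions

In diffuse environments, an agent can learn to act near-optimally under an unknown reward automaton while seeing a vanishing fraction of its transitions. Each automaton state costs about the square root of the number of environment states. This is optimal for $|Q|\le|S|$, up to polynomial factors in the remaining parameters and logarithms.

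Three questions remain open: the optimal rate for finite spaces with $|Q|>|S|$, the rate for finite spaces when $C$ and $\varepsilon$ are absolute constants, and whether the lower half of Assumption 1 can be removed.

## Appendix A. Detailed Proofs for QR-Test

### A.1 Notation and Preliminaries

We use the following standard facts.

**(T1)** After $N$ independent draws from a law on $k$ items, the expected mass of the items seen fewer than $m$ times is at most $km/N$. Indeed, among $N+1$ exchangeable draws, at most $km$ have fewer than $m$ other copies.

**(T2)** If $n\sim\mathrm{Bin}(N,p)$, then $Np/(n+1)$ has mean at most 1 and second moment at most 2. This follows from $\mathbb E\frac1{n+1}\le\frac1{Np}$ and $\mathbb E\frac1{(n+1)(n+2)}\le\frac1{(Np)^2}$.

**(T3)** Consider $M$ averages, each of $N$ independent variables in $[-1,1]$. The expected largest excess over their means is at most $\sqrt{2\ln M/N}$.

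**(T4)** Let the responses and the functions in $\mathcal F$ lie in $[0,1]$, and let $g$ be the regression function. The least-squares fit $f$ from $N$ samples satisfies
$$\mathbb E\|f-g\|_2^2\le\inf_{f'\in\mathcal F}\|f'-g\|_2^2+4\mathfrak R_N(\mathcal F).$$
Here $\mathfrak R_N(\mathcal F)=\mathbb E\sup_{f'}\frac1N\sum_i\sigma_if'(z_i)$, with independent uniform signs $\sigma_i$. This is symmetrization and contraction [Shalev-Shwartz and Ben-David, 2014, Ch. 26].

**(T5)** A matrix of inner products of vectors of norm at most 1 lies in twice the convex hull of the rank-one sign matrices. This is Grothendieck's inequality [see Srebro and Shraibman, 2005].

**(T6)** For gains in $[0,1]$, exponential weights with rate $\sqrt{8\ln|A|/K}$ has regret at most $\sqrt{(K/2)\ln|A|}$ over $K$ rounds [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

### A.2 Proof of Lemma 2

Fix a round $t$. By induction, $W_h,V_h\in[0,M_h]$. The backup $2Hg=\mathbb E[r_h+V_{h+1}(x_{h+1})\mid x_h,a_h]$ therefore lies in $[0,M_h-1]$. Let $E_h=W_h-2Hg$.

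If $2H\beta(j)\le1$, then $|E_h-2H\beta(j)|\le2H|f-g|$, since clipping at $M_h-1$ cannot increase the error. Otherwise $0\le E_h\le2H\le4H^2\beta(j)$. In both cases, under every policy,
$$-2H(\mathrm{err}(j)-\beta(j))^+\le\mathbb E[E_h\mid q_{h-1}=j]\le2H(\mathrm{err}(j)-\beta(j))^++4H^2\beta(j).$$

The policy $\pi^t$, an optimal policy $\pi^*$, and the function $V_{h+1}$ are fixed before the probes for step $h$ are drawn. Averaging over these probes and using (2) and (F1),
$$\mathbb E\,\mathbb E_{\pi^*}E_h\ge-2H\alpha,\qquad \mathbb E\,\mathbb E_{\pi^t}E_h\le(2H+4H^2)\alpha.$$

For every policy $\pi'$, telescoping gives
$$v(\pi')-\mathbb E_{x_0}V_0(x_0)=\sum_h\mathbb E_{\pi'}\bigl[W_h(x_h,a_h)-V_h(x_h)-E_h(x_h,a_h)\bigr].$$
For $\pi'=\pi^t$, the terms $W_h-V_h$ have mean zero. Subtracting the two identities,
$$\mathbb E[v^*-v(\pi^t)]\le\mathbb E\sum_h\mathbb E_{\pi^*}[W_h(x_h,a_h)-V_h(x_h)]+8H^3\alpha.$$
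By (T6), for each $h,x,a$, the sum of $W_h(x,a)-V_h(x)$ over the rounds is at most $H\sqrt{2K\ln|A|}$. Averaging over $t$ proves the lemma. ∎

### A.3 Proof of Lemma 3 and Theorem 7

We treat buckets. The finite case is $B=S$, $D=1$, $\phi=0$.

**1. The fit.** Choose a representative $s_b$ of each bucket. The density of $P(\cdot\mid s_b,a)$ has $L^2(\mu)$-norm at most $\sqrt C$, and $u(q,\cdot)$ has norm at most 1. By (1), the function $(b,q,a)\mapsto g(s_b,q,a)$ belongs to the regression class. It is uniformly within $\phi$ of $g$.

Let $Z=|B||A|+|Q|$. There are at most $2^Z$ rank-one sign matrices. By (T5) and (T3), the class has Rademacher complexity at most $2.4\sqrt{CZ/N}$. Hence (T4) gives
$$\mathbb E\|f-g\|_{L^2(\nu)}^2\le\phi^2+12\sqrt{CZ/N}.\tag{A.1}$$
The constant leaves room to solve the semidefinite program only to accuracy $1/N$, which takes polynomial time.

**2. The tested quantity.** Fix $j$ with $\nu(j)>0$, and condition on $f$. For a cell $z=(b,q,a)$, put $p(z)=\nu(z\mid j)$, $e(z)=\mathbb E_\nu[y-f\mid z,j]$ and $w(z)=w(b)$. Define
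$$\Theta_j=\sum_z\frac{p(z)^2e(z)^2}{w(z)}.$$

Each bucket occurs in at most $D|A|$ cells of positive probability, and $\sum_bw(b)\le2$. Cauchy–Schwarz gives $\sum_zp(z)|e(z)|\le\sqrt{2D|A|\Theta_j}$. Since $g$ varies by at most $\phi$ within a cell,
$$\mathrm{err}(j)\le\min\{1,\ \Gamma\sqrt{\Theta_j}+C^2|A|\phi\}.\tag{A.2}$$

By (F3) and (T2), averaging over the second batch gives $\mathbb E[p/w]\le C^2$ and $\mathbb E[(p/w)^2]\le2C^4$ in every cell. Jensen's inequality then yields
$$\mathbb E_w\Theta_j\le C^2\,\mathbb E_\nu[(f-g)^2\mid j].\tag{A.3}$$

**3. The test.** Condition on the values of $j$ in the third batch. If $j$ is tested, its $2m$ probes are independent with law $\nu(\cdot\mid j)$. Given $f$ and $w$, the mean of $U_j$ is therefore $\Theta_j$.

Each summand of $U_j$ has second moment at most $\sum_z(p/w)^2$. Two summands that share one index have covariance at most $\sum_zp\,(p/w)^2$. All other pairs are independent. Averaging over $w$,
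$$\mathbb E(U_j-\Theta_j)^2\le\zeta:=C^4\left(\frac4m+\frac{2D|A||B|}{m^2}\right).$$
Consequently $\mathbb E\bigl|\sqrt{|U_j|}-\sqrt{\Theta_j}\bigr|\le\zeta^{1/4}$.

**4. Combining the errors.** An untested state has $\beta(j)=1\ge\mathrm{err}(j)$. By (A.2), the first quantity in (2) is thus at most $\Gamma\zeta^{1/4}+C^2|A|\phi$. By (T1), (A.3), (A.1) and Jensen's inequality, the second is at most
$$\frac{2m|Q|}N+\Gamma\zeta^{1/4}+4\Gamma C\,(CZ/N)^{1/4}+\Gamma C\phi.$$

Put $\Lambda=\Gamma C/\alpha$. Both quantities are at most $\alpha+\Gamma C\phi$ for
$$m=O\bigl(\Lambda^4+\Lambda^2\sqrt{D|A||B|}\bigr),\qquad N=O\bigl(C\Lambda^4Z+m|Q|/\alpha\bigr).$$
This proves Lemma 3. The proof of Lemma 2 did not use finiteness of $S$. It therefore gives Theorem 7, with additional error $8H^3\Gamma C\phi$. ∎

### A.4 Proof of Lemma 4

Draw two batches of $N$ probes and write $z=(s,a)$. For a signed measure $\varrho$ on pairs $(z,s')$, define
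$$\|\varrho\|=\max\Bigl\{\sum_{z,s'}\varrho(z,s')\,t(z)\,t'(s'):\ t\in[-1,1]^{S\times A},\ t'\in[0,1]^S\Bigr\}.$$
Let $\nu\otimes P$ be the law of $(z,s')$, let $\hat\varrho$ be its empirical law in the first batch, and put $\xi=\|\hat\varrho-\nu\otimes P\|$. The maximum is attained at one of $2^{|S||A|+|S|}$ vertices, so (T3) gives $\mathbb E\xi\le2\sqrt{|S||A|/N}$.

Choose a law $\nu'$ on $S\times A$, a law $\mu'$ on $S$, and a kernel $P'\le C\mu'$ that minimize $\|\hat\varrho-\nu'\otimes P'\|$. The true triple is feasible, so $\|\nu\otimes P-\nu'\otimes P'\|\le2\xi$. Taking $t'=1$ gives $\sum_z|\nu(z)-\nu'(z)|\le2\xi$. By the triangle inequality,
$$\sum_z\nu(z)\,|(Pt')(z)-(P't')(z)|\le4\xi\qquad\text{for all }t'\in[0,1]^S.\tag{A.4}$$

If $j$ occurs fewer than $m$ times in the second batch, put $\beta(j)=1$ and choose $f(j,\cdot)$ arbitrarily. Otherwise put $\beta(j)=0$ and fit $f(j,\cdot)$ by least squares on its first $m$ probes. The class consists of the functions $(s,q,a)\mapsto(P't_q)(s,a)$ with $t_q\in[0,1]^S$.

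At most $\Delta$ states $q$ follow $j$. Taking $t_q=u(q,\cdot)$ and using (F3) and (A.4), the squared approximation error under $\nu(\cdot\mid j)$ is at most $4\Delta C^2\xi$.

The densities of $P'$ have $L^2(\mu')$-norm at most $\sqrt C$. If $m_q$ of the probes have state $q$, Cauchy–Schwarz bounds the Rademacher complexity by $\frac1m\sum_q\sqrt{Cm_q}\le\sqrt{C\Delta/m}$. By (T4), the first quantity in (2) is at most
$$C^2|A|\Bigl(8\Delta C^2\sqrt{|S||A|/N}+4\sqrt{C\Delta/m}\Bigr)^{1/2}.$$
By (T1), the second is at most $m|Q|/N$. Both are at most $\alpha$ for $m=\mathrm{poly}(\Delta,|A|,C,1/\alpha)$ and $N$ as claimed. ∎

## Appendix B. Detailed Proofs of the Lower Bounds

For a learner that uses $T$ episodes, we regard one execution of its output as episode $T+1$.

### B.1 Proof of Proposition 8

For (a), let $S=\{\pm1\}\times[n]$ and $A=\{\pm1\}$. Let $s_0$ be uniform, and draw independent uniform signs $\sigma_s$. Action $a$ in state $s$ leads to a uniform state with first coordinate $a\sigma_s$. The reward is 1 if this coordinate is positive, and 0 otherwise. If $T\le|S|/2$, the last episode has a new initial state with probability at least $1/2$. The expected loss is then at least $1/4$.

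For (c), let the environment state be the last $l$ actions. The automaton descends a binary tree with $J$ leaves according to the newest action, and then stays at its leaf. One uniformly chosen pair of a leaf and an environment state gives reward 1 and sends the automaton to a sink.

With $H=\log_2J+l$, the optimal value is 1 and each episode tries at most $l$ pairs. If $(T+1)l\le J2^l/2$, then with probability at least $1/2$ no reward is ever found. This proves (c). For $l=1$ the environment is 2-diffuse, which proves (b). ∎

### B.2 A Common Template

Let $A=\{\pm1\}$. An environment state is a sign together with either one of $n$ *rows* or an *outcome*. Each row $\rho$ has a law $p_\rho$ on outcomes and a sign function $\chi_\rho$ on outcomes. The initial state is a fixed outcome state. Under action $a$:

- With probability $1/2$, the next state is $(a,\rho')$ for a uniform row $\rho'$.
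- Otherwise, from row $\rho$ the next state is $(a\chi_\rho(o),o)$ with $o\sim p_\rho$. From an outcome state it is $(a,o)$ with $o$ uniform.

If every $p_\rho$ is within a factor $C'$ of uniform, the environment is $2C'$-diffuse.

The automaton has $3J$ states, where $J$ is a power of two. They form a binary tree with $J$ leaves, a set of $J$ *columns*, and a sink. In the tree, the automaton ignores outcome states and descends according to the signs of row states. At leaf $j$, it waits for the next row $\rho$ and moves to a column $q(j,\rho)$. From a column $q$ it always moves to the sink. That last transition has reward 1 exactly when it reads $(F_q(o),o)$ for some outcome $o$, where $F_q(o)\in\{\pm1\}$ is a *label*. All other rewards are zero.

A transition that reads an outcome at a column is a *query*. It reveals one label.

Take $H=2\log_2J+2$. Under every policy, a column is reached by time $H-1$ with probability exactly $1/2$. Define
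$$e(j,\rho)=\sum_op_\rho(o)\chi_\rho(o)F_{q(j,\rho)}(o).$$
If $a$ denotes the action taken at the column, then
$$v(\pi)=\tfrac18+\tfrac14\,\mathbb E_\pi\bigl[\mathbf 1[\text{column reached by time }H-1]\;a\,e(j,\rho)\bigr].\tag{B.1}$$

**Lemma B.1.** Let $J\ge32$ and $m\ge32(T+1)/J$, and let $j^*$ be a uniform leaf. Consider two random instances of the template, a *planted* one and a *null* one, the latter independent of $j^*$. Suppose that:

1. With probability at least $3/4$, the planted instance has $\bar e:=\frac1n\sum_\rho|e(j^*,\rho)|\ge\gamma$, and $|e(j,\rho)|\le\gamma/4$ for all $j\ne j^*$ and all $\rho$.
2. The joint laws of $j^*$ and the transcript of $T+1$ episodes, stopped at the $(m+1)$-th arrival at $j^*$, differ by at most $1/16$ in total variation.

Then the expected loss on the planted instance is at least $\gamma/128$.

*Proof.* In the null instance, there are more than $m$ arrivals at $j^*$ with probability at most $1/32$. The last episode arrives at $j^*$ with probability at most $1/32$. By condition 2, in the planted instance it does so with probability at most $1/8$.

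Let $P^*$ be the conditional probability of that event given the instance and $j^*$. By Markov's inequality, with probability at least $1/4$ both $P^*\le1/4$ and the event in condition 1 hold.

In that case (B.1) gives $v^*\ge1/8+\bar e/8$. The row is uniform and is drawn after the leaf is chosen, so the learner's expected value is at most $1/8+P^*\bar e/4+\gamma/32$. The difference is at least $\gamma/32$. ∎

### B.3 Proof of Theorem 10

Use the template with $n=|B|-1$, $J=\Theta(|Q|)$, uniform laws $p_\rho$, and a sufficiently large finite number of outcomes. The two states of each row form a bucket, and all outcome states form one more. Then $\phi=0$.

Leaf $j$ always moves to its own column $j$, so $\Delta\le3$. Put $\chi_\rho(o)=\sigma_\rho\xi(o)$ with independent uniform signs. In the null instance, all labels are independent uniform signs. In the planted instance, $F_{j^*}$ is replaced by $\xi$. By Hoeffding's inequality, condition 1 of Lemma B.1 holds with $\gamma=1$.

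Suppose that no outcome repeats and that no row repeats after leaf $j^*$. Then every observed value $\chi_\rho(o)$ contains a fresh sign $\xi(o)$, and every query through $j^*$ also contains a fresh sign $\sigma_\rho$. These values and the observed labels are therefore independent and uniform in both instances.

For $m=\lfloor\sqrt n/4\rfloor$, a row repeats with probability at most $1/32$. The probability of a repeated outcome can be made arbitrarily small. So condition 2 holds, and the loss is at least $1/128$ whenever $T+1\le mJ/32$. Proposition 8(a) supplies the term $|B|$. ∎

### B.4 Proof of Theorem 9

Let $k$ be the largest power of two with $4k^2\le|S|$, and put $n=k^2$. Let $J$ be the largest power of two not exceeding $\min\{n,|Q|/3\}$. Then $n=\Theta(|S|)$ and $J=\Theta(|Q|)$. Set
$$L=\lceil\ln n\rceil,\quad\lambda=L^{-4},\quad T=\lfloor Jk/L^{12}\rfloor,\quad m=\lceil32(T+1)/J\rceil=O(k/L^{12}).$$

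Proposition 8(a) supplies the term $|S|$. It also proves the whole theorem if $|Q|<3$ or $J<kL^{12}$. We may therefore assume $J\ge kL^{12}$ and show that $T$ episodes do not suffice.

Below, *whp* means with probability $1-o(1)$ as $n\to\infty$, uniformly in $J$ and in the learner. Note that $1/L!$ is eventually smaller than every power of $1/n$.

**Lemma B.2 (Moment Matching).** Let $X$ be uniform on $\{1^2,\dots,L^2\}$. For large $L$, there is a function $G$ with $|G|<1$ such that
$$\mathbb E[G(X)X^de^{-\lambda X}]=0\quad(2\le d\le L),\qquad \kappa:=\frac{\mathbb E[XG(X)]}{\mathbb EX}\ge\frac1{12L^3}.$$

*Proof.* The Lagrange weights for evaluating a polynomial at 0 from its values at these points are
$$c_l=\prod_{l'\ne l}\frac{l'^2}{l'^2-l^2}=\frac{2(-1)^{l-1}(L!)^2}{(L-l)!\,(L+l)!}.$$
Thus $|c_l|\le2$, $\sum_lc_l=1$, and $\sum_lc_ll^{2d}=0$ for $1\le d<L$.

Put $G(l^2)=c_le^{\lambda l^2}/(6l^2)$. The identities and the bound $|G|<1$ follow. Moreover $\mathbb E[XG(X)]=(1+O(\lambda L^3))/(6L)$ and $\mathbb EX\le L^2$. ∎

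Define random variables $\tilde X$ and $X^*$ by
$$\Pr[\tilde X=l^2]=\frac{l^2}{L\,\mathbb EX},\qquad\Pr[X^*=l^2]=(1-G(l^2))\Pr[\tilde X=l^2],\qquad\Pr[X^*=0]=\kappa.$$
By Lemma B.2, the Poisson mixtures $\mathrm{Poi}(\lambda\tilde X)$ and $\mathrm{Poi}(\lambda X^*)$ agree on $1,\dots,L-1$. Each puts mass at most $1/L!$ on larger values. Hence
$$d_{\rm TV}\bigl(\mathrm{Poi}(\lambda\tilde X),\mathrm{Poi}(\lambda X^*)\bigr)\le2/L!.\tag{B.2}$$

**The Instances.** Use the template with $n$ rows and $n$ outcomes. Divide the rows into $J$ equal *groups*. Divide the groups and the columns into $J/k$ *clusters*, each with $k$ groups and $k$ columns. A *site* is a pair $(c,o)$ of a cluster and an outcome. Make the following draws, independently except as specified.

1. For each site, draw $\theta_c(o)\sim X$. Every row of cluster $c$ has $p_\rho\propto\theta_c$.
2. Draw uniform signs $\sigma_\rho$ and $\xi_i(o)$. A row $\rho$ of group $i$ has $\chi_\rho=\sigma_\rho\xi_i$.
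3. For each group $i$, draw a uniform column $\tau(i)$ of its cluster. Draw $\omega_i(\tau(i))\sim X^*$, and $\omega_i(q)\sim X$ for the other columns of the cluster. Call $i$ *active* if $\omega_i(\tau(i))=0$.
4. For each leaf $j$ and group $i$, draw a column $\psi(j,i)$ with probability proportional to $\omega_i$.
5. The *partner* of a column $q$ is the first active group $i$ with $\tau(i)=q$, if there is one. In that case draw $F_q(o)$ with mean $G(\theta_c(o))\xi_i(o)$. Otherwise draw it with mean zero.

In the null instance, leaf $j$ sends the rows of group $i$ to $\psi(j,i)$. The planted instance is the same, except that $j^*$ sends them to $\tau(i)$. Both are $2L^2$-diffuse. Observe that $\psi(j,i)$ is never a column whose partner is $i$.

We check the two conditions of Lemma B.1.

**1. The planted leaf is better.** By Hoeffding's inequality, whp the following holds for every group $i$ and column $q$ in a common cluster $c$. The ratio
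$$\frac{\sum_o\theta_c(o)\xi_i(o)F_q(o)}{\sum_o\theta_c(o)}$$
equals $\kappa+O(L^3/k)$ if $i$ is the partner of $q$, and is $O(L^3/k)$ otherwise.

A column has a partner with probability $1-(1-\kappa/k)^k\ge\kappa/2$. Changing the draws of one group changes the number of partners by at most one. By the bounded-differences inequality, whp at least $\kappa J/4$ groups are partners. Condition 1 thus holds with $\gamma=\kappa^2/8=\Omega(L^{-6})$.

**2. Tokens and clashes.** For condition 2, we generate the outcomes in advance. Give each row of cluster $c$ an independent $\mathrm{Poi}(\lambda\theta_c(o)J/(kn))$ number of *tokens* at each site $(c,o)$. The site then holds $\mathrm{Poi}(\lambda\theta_c(o))$ tokens in total. When a row must emit an outcome, it spends a uniformly chosen unspent token, or draws from $p_\rho$ if none is left. This produces independent draws from $p_\rho$, as required. Write $i(x)$ for the group of a token $x$.

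Also draw in advance the $m$ uniform rows that will follow the first $m$ arrivals at $j^*$. Reserve one uniform token of each for the ensuing query. Let $I$ be the set of their groups, and put
$$\Phi=\{\tau(i),\ \psi(j^*,i):i\in I\}.$$
To *neutralize* an instance, replace the labels of all columns in $\Phi$ by independent uniform signs.

Link two rows of the same group if they have tokens at a common site, and call the connected classes *components*. Whp:

- **(a)** Each row has at least $\lambda J/(2k)$ tokens and is entered at most $\lambda J/(4k)$ times.
- **(b)** Each site has at most $L$ tokens, and each group has at most $k$.
- **(c)** Two distinct groups share at most $L$ sites. Each group has several tokens at no more than $L$ sites.
- **(d)** The reserved tokens lie at distinct sites, and their rows lie in distinct components.

Property (a) follows from Chernoff bounds, since $J/k\ge L^{12}$ and $(T+1)H/n=O(J/(kL^{11}))$. So does the group bound in (b), whose mean is at most $k/L^2$. Each other count in (b) and (c) is, given $\theta$, Poisson or a sum of independent indicators, with mean at most 1. It exceeds $L$ with probability at most $1/L!$.

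By (b) and (c), components have at most $L^2$ rows. So (d) fails with probability $O(m^2(L^2/n+Lp))=o(1)$, where $p=5/(\lambda Jk)$.

Call a query *ordinary* if its leaf is not $j^*$. While (a) and (d) hold, the next episode spends any given token on an ordinary query with conditional probability at most $p$, whichever leaf it selects. Note that
$$(T+1)p=O(L^{-8}).\tag{B.3}$$

A query of $F_q(o)$ is a *hit* if the partner of $q$ has a token at that site. A *clash* is a pair of hits at one site, on distinct columns, at least one of which is in $\Phi$.

**3. Whp there is no clash.** The argument applies to both instances, neutralized or not. Condition on $j^*,\tau,\omega,\Phi$, the tokens and the reservations. The entries $\psi(j,i)$ with $j\ne j^*$ remain independent. Each takes any given value with probability at most $2L^2/k$.

We use the following counting fact. Consider events that each prescribe one or two such entries. Suppose that their probabilities sum to at most 1, and that each equation $\psi(j,i)=q$ appears in at most $L^5$ of them. Then fewer than $2L^6$ of them occur, except with probability $1/L!$. Indeed, from $2L^6$ occurring events we can greedily choose $L$ that involve disjoint entries. These are independent, and a union bound over the $L$-subsets finishes the argument.

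A *configuration* $(x,q,x',q')$ consists of two tokens at one site and two distinct columns whose partners have tokens there, with at least one column in $\Phi$. By (b), there are at most $2mkL^4$ configurations. A pair of leaves $j,j'\ne j^*$, possibly equal, *realizes* the configuration if
$$\psi(j,i(x))=q,\qquad\psi(j',i(x'))=q'.$$
Discard the impossible events. The others involve two distinct entries, and their probabilities sum to at most $8mL^8/k\le1$. An equation $\psi(j,i)=q$ arises only at sites shared by $i$ and the partner of $q$, which are distinct groups. By (b) and (c), it arises at most $L^5$ times. Hence whp every pair of leaves realizes fewer than $2L^6$ configurations.

Likewise, consider a token at the site of a reserved token, together with a column whose partner has a token there. There are at most $mL^2$ such pairs, and the counting fact applies again. Whp, for each leaf $j'\ne j^*$, fewer than $2L^6$ tokens at these sites would give a hit through $j'$.

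Now fix tables with these two properties and follow the interaction. Say that an ordinary query, with leaf $j$ and token $x$, *threatens* $j'$ if $(j,j')$ realizes a configuration beginning with $x$. Each episode threatens a given $j'$ with conditional probability at most $2L^6p$. By (B.3) and a union bound over $L$-subsets of episodes, whp no leaf is threatened $L$ times.

At every time and for every leaf $j'\ne j^*$, at most $L^2+2L^6$ tokens would then complete a clash of ordinary queries or give a hit at the site of a reserved token. The probability that such a query is ever made is at most $3L^6(T+1)p=o(1)$. Two queries through $j^*$ cannot clash, by (d).

**4. Neutralization is invisible without a clash.** Condition on everything except $\theta,\sigma,\xi,F$. This includes the tokens, their order, and the learner's coins. Condition also on the value $\sigma_\rho\xi_i(o)$ of every token. The interaction is now a deterministic decision tree that queries labels.

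Under this conditioning, $(\sigma,\xi)$ is uniform subject to the revealed products. The variables $\theta_c(o)$ are independent of these signs and of each other. At a site with $d$ tokens, the law of $\theta_c(o)$ is that of $X$ reweighted by $X^de^{-\lambda X}$.

A path of the tree with answers $y_{q,o}$ has probability
$$\mathbb E\prod_{(q,o)}\frac{1+y_{q,o}\,G(\theta_c(o))\,\xi_{i_q}(o)}2.\tag{B.4}$$
The product is over the distinct labels queried, and $i_q$ is the partner of $q$. The second term of a factor is absent if $q$ has no partner or has been neutralized.

Take a path that satisfies (a)–(d) and has no clash. We show that each factor with $q\in\Phi$ can be replaced by $1/2$.

- *Queries that are not hits.* The sign $\xi_{i_q}(o)$ is unconstrained. It occurs in no other factor, because a group is the partner of at most one column. We replace all these factors by $1/2$, including those with $q\notin\Phi$.
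- *Hits on $\Phi$ at sites with $d\ge2$ tokens.* Since there is no clash, $\theta_c(o)$ occurs in no other remaining factor. As $d\le L$, Lemma B.2 gives $\mathbb EG(\theta_c(o))=0$.
- *Hits on $\Phi$ at sites with one token.* The spent token belongs to the partner itself. The query therefore went through $j^*$ and used a reserved token. Negate $\sigma_\rho$ on that row's component, and negate $\xi_{i_q}$ at all sites of the component's tokens. This preserves the revealed products and reverses the second term of this factor. By (d), it changes no other remaining factor.

Thus (B.4) is unchanged by neutralization. By Steps 2 and 3, neutralization changes the law of the stopped transcript by $o(1)$, for both the planted and the null instance.

**5. The neutralized instances are close.** Generate the entries $\psi(j,i)$ with $j\ne j^*$ when they are first needed. For this purpose, give group $i$ a pool with $\mathrm{Poi}(\lambda\omega_i(q))$ copies of each column $q$, used in random order. A pool has mean size at least $\lambda(k-1)$. It is used $O(k/L^{12})$ times in expectation. By Chernoff bounds, whp none is exhausted.

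Apart from exhaustion, the stopped transcript is a function of the triples
$$Y_i=\bigl(\text{pool of }i,\ \tau(i),\ \psi(j^*,i)\bigr),\qquad i\in I,$$
and of independent randomness. Exchanging the last two coordinates of every $Y_i$ turns the neutralized planted transcript into the neutralized null transcript. Indeed, the exchange preserves $\Phi$ and the partners of all columns outside $\Phi$. It remains to show that it hardly changes the joint law of the $Y_i$.

Fix $i$ and abbreviate $\tau=\tau(i)$, $\psi=\psi(j^*,i)$, $\omega=\omega_i$. Let $\mathbb Q$ be the law under which $(\tau,\psi)$ is a uniform pair of distinct columns, $\omega(\tau)\sim X^*$, $\omega(\psi)\sim\tilde X$, and the other weights have law $X$, all independently.

The true law gives mass $O(L^2/k)$ to $\tau=\psi$. Elsewhere, its density with respect to $\mathbb Q$ is
$$\ell=\frac{(k-1)\,\mathbb EX}{\sum_q\omega(q)}.$$
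The denominator is at least $k-1$ and is a sum of independent terms in $[0,L^2]$. Its mean differs from the numerator by $O(L^2)$. Hence $\mathbb E_{\mathbb Q}(\ell-1)^2=O(L^4/k)$, and the squared Hellinger distance between the two laws is $O(L^4/k)$.

Squared Hellinger distance is subadditive over independent groups. Replacing the true law by $\mathbb Q$ for all $i\in I$ therefore costs $O(\sqrt{mL^4/k})=o(1)$ in total variation. Under $\mathbb Q$, the exchange costs $O(m/L!)=o(1)$, by (B.2).

Steps 4 and 5 establish condition 2 of Lemma B.1. A learner with $T=\Theta(|Q|\sqrt{|S|}/L^{12})$ episodes therefore has expected loss $\Omega(L^{-6})$ on some planted instance. ∎
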